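# A randomized fourth-root algorithm for solving convex quadratic minimax problems, with a nearly matching lower bound in the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** An SQP iteration with exact second derivatives evaluates the values and gradients of all functions and one Hessian of the Lagrangian. We study how many such evaluations are needed to minimize the maximum of $m$ convex quadratics in $n$ variables whose sum is strictly convex. A randomized algorithm reaches relative accuracy $\varepsilon$ with $\min\{m,n\}^{1/4}\log(1/\varepsilon)$ evaluations, up to logarithmic factors, without any nondegeneracy assumption. Only evaluations are counted, and convex subproblems are solved exactly. For $m\ge n^{15}$ and $\varepsilon=n^{-5}$, every randomized method needs $\Omega(n^{1/4}/\log^{3/2}n)$ evaluations, and every deterministic method needs at least $\lfloor n/2\rfloor$.

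*Keywords:* Minimax problem; SQP algorithm; Randomized algorithm; Evaluation complexity; Lower bound

## 1. Introduction

We study the minimax problem

$$\min_{x\in R^n} f(x)=\max_{1\le j\le m}f_j(x),\tag{1.1}$$

where each $f_j$ is a convex quadratic with Hessian $H_j$, and $\sum_jH_j$ is positive definite. Put

$$F=(f_1,\dots,f_m),\qquad H(\lambda)=\sum_j\lambda_jH_j,\qquad \varphi(\lambda)=\inf_x\langle\lambda,F(x)\rangle .$$

The K–T conditions give a vector $\lambda^*$ in the unit simplex with $\varphi(\lambda^*)=f^*:=\min f$.

An *evaluation* at $(x,\lambda)$ returns all $f_j(x)$, all $\nabla f_j(x)$ and the single matrix $H(\lambda)$. This is the information used by SQP, interior-point and augmented Lagrangian methods. With $\mathbf 1=(1,\dots,1)$, we call $x$ an *$\varepsilon$-solution* if $f(x)-f^*\le\varepsilon\Delta_0$, where

$$\Delta_0=\max_jf_j(0)-\min_jf_j(0)+\max_j\nabla f_j(0)^TH(\mathbf 1/m)^{-1}\nabla f_j(0).\tag{1.2}$$

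SQP methods for minimax problems were developed by Han [2], Zhou and Tits [3], and Zhu, Cai and Jian [1]. In [1], the cost of an iteration is reduced, and global and superlinear convergence are proved under regularity assumptions. Such theorems do not bound the total cost. The difficulty behind the Maratos effect also arises globally: one matrix must describe the curvature of $m$ functions. It is already present for quadratics.

For (1.1), $N+1$ evaluations reveal all the data, where $N=\min\{m,n\}$. Interior-point methods need about $\sqrt m\log(1/\varepsilon)$ evaluations [4]. For smooth convex functions accessed one at a time, Carmon et al. [5,6] obtained upper and lower bounds that depend polynomially on the smoothness constant and on $1/\varepsilon$. The second-order lower bounds of [7] use nonquadratic functions and concern deterministic methods. Without Hessians, even randomized methods need $\Omega(n)$ gradients to minimize one quadratic to polynomially small error [8]. Randomization is known to help for finite sums accessed one term at a time [9].

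Here three results are proved.

* A randomized algorithm finds an $\varepsilon$-solution with $N^{1/4}\log(1/\varepsilon)$ evaluations, up to logarithmic factors (Theorem 3.6).
* For $m\ge2n^4$ and $\varepsilon=n^{-5}$, deterministic methods need $\lfloor n/2\rfloor$ evaluations (Theorem 4.1).
* For $m\ge n^{15}$ and $\varepsilon=n^{-5}$, randomized methods need $\Omega(n^{1/4}/\log^{3/2}n)$ evaluations (Theorem 4.6).

Thus, when $m$ is a sufficiently large polynomial in $n$, the optimal exponent of $n$ is $1$ without randomization and $1/4$ with it. Our subproblems are convex but are not quadratic programs, and no improvement in arithmetic cost is claimed. Whether $m^{1/4}$ is optimal for $m\le n$ is left open.

Several tools are borrowed. The acceleration is that of Monteiro and Svaiter [10], in the damped form of [11]. Its use on small balls for a smoothed maximum comes from [5,6]. The weights below are related to those of [12,13]. The Hessians are estimated by a Nyström approximation [15] or by a matrix version of the Count-Min sketch [14]. The main new ingredients are this matrix version (Lemma 3.2), the model step (Lemma 3.3), the centering step (Lemma 3.5) and the random instance of Section 4.

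## 2. Description of the algorithm

Write $A[d]=d^TAd$. The following is assumed in Sections 2 and 3.

**H 2.1.** $H_j\succeq0$ for all $j$, and $\sum_jH_j\succ0$.

We may suppose $\Delta_0>0$, since otherwise $0$ is optimal. Define

$$w_j(\lambda)=1/\lambda_j\quad\text{if }m\le n,\qquad w_j(\lambda)=\operatorname{tr}\big(H(\lambda)^{-1}H_j\big)\quad\text{if }m>n.$$

On positive vectors each $w_j$ is convex, and

$$\langle\lambda,w(\lambda)\rangle=N,\qquad w(\lambda')\le w(\lambda)/t\ \text{ if }\lambda'\ge t\lambda,\ t>0.\tag{2.1}$$

The algorithm maintains a point $\bar x$, a positive vector $\bar\lambda$ in the simplex and a number $\Delta$ with

$$\varphi(\bar\lambda)+\Delta-f_j(\bar x)>\nu\Delta\,w_j(\bar\lambda)\quad\text{for all }j,\qquad \nu=\frac1{1024N}.\tag{2.2}$$

Its other parameters are

$$\gamma=\tfrac1{64},\quad \mu=\frac{\gamma}{\ln(m+1)},\quad P=\Big\lceil\frac{288}\mu\Big\rceil,\quad \delta=\frac{\gamma}{154P},\quad s=N^{1/4},\quad \kappa=\frac2{\nu s},\quad r=\frac{\sqrt{\mu/\kappa}}{64},$$

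$$\eta=r^{-4/3},\quad A_*=1+\frac{51}\delta,\quad K_*=\big\lceil\sqrt{8\eta A_*}+204r^{-2/3}\big\rceil+2,\quad J=\lceil\log_2(2A_*K_*)\rceil .$$

**Algorithm A.**

*Step 0. Initialization.* Find $\bar\lambda$ by Lemma 3.1(b). Set $\bar x=0$ and $\Delta=2\Delta_0$.

*Step 1. Normalization and sketch.* If $\Delta\le\varepsilon\Delta_0$, stop. Otherwise subtract $\varphi(\bar\lambda)$ from all $f_j$, divide them by $\Delta$, and change variables affinely so that $\langle\bar\lambda,F(x)\rangle=\frac12\|x\|^2$. This does not affect $w$. Put $\sigma_j=1-f_j(\bar x)$, so that (2.2) reads $\sigma_j>\nu w_j(\bar\lambda)$. By Lemma 3.2, compute symmetric $\hat H_j$ with

$$0\preceq H_j-\hat H_j\preceq\tfrac12\kappa\sigma_jI.\tag{2.3}$$

*Step 2. Centering.* Set $c^1=0$. For $i=1,\dots,P$:

2.1 Obtain $(x^i,\lambda^i)$ from Procedure B with $c=c^i$, and put $\tilde\lambda^i=\frac34\lambda^i+\frac14\bar\lambda$.

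2.2 By Lemma 3.1(a), find $\hat w$ with $w(\tilde\lambda^i)\le\hat w\le3w(\tilde\lambda^i)$. Put $a^i=2\nu\hat w$ and $c^{i+1}=c^i+(a^i-c^i)/P$.

Finally obtain $x^{P+1}$ from Procedure B with $c=c^{P+1}$.

*Step 3. Updates.* Put

$$x^+=\frac{x^{P+1}+3\gamma\bar x}{1+3\gamma},\qquad\lambda^+=\frac1P\sum_{i=1}^P\tilde\lambda^i .$$

Undo the normalization, replace $(\bar x,\bar\lambda,\Delta)$ by $(x^+,\lambda^+,\Delta/2)$, and return to Step 1.

To describe Procedure B, let $\Lambda$ be the set of $\lambda$ in the simplex with $\langle\lambda,\sigma\rangle\le2$. Define

$$\mathcal L_c(x,\lambda)=\langle\lambda,F(x)+c\rangle-\mu\sum_j\frac{\sigma_j\lambda_j}2\ln\frac{\sigma_j\lambda_j}2,\qquad S_c(x)=\max_{\lambda\in\Lambda}\mathcal L_c(x,\lambda).$$

Given a center $y$, let $Q=\{z:\|z-y\|\le r\}$ and $\Phi(z,u)=\mathcal L_c(z,u)+\frac\eta2\|z-y\|^2$.

**Model step from $(x,\lambda)\in Q\times\Lambda$.** Evaluate at $(x,\lambda)$ and choose any matrices $H'_j$ with

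$$H_j'\succeq0,\qquad0\preceq H_j'-\hat H_j\preceq\tfrac12\kappa\sigma_jI,\qquad\sum_j\lambda_jH_j'=H(\lambda).\tag{2.4}$$

The true Hessians show that (2.4) is feasible. Form $\Phi'$ from $\Phi$ by replacing $f_j(z)$ with $f_j(x)+\nabla f_j(x)^T(z-x)+\frac12H_j'[z-x]$. Return a saddle point of $\Phi'$ on $Q\times\Lambda$.

**Procedure B.**

*B0.* Set $A=1$, $x=\bar x$ and $\Psi(z)=50+\frac12\|z\|^2$.

*B1.* Let $v$ minimize $\Psi$, and let $a>0$ solve $2\eta a^2=A+a$. Put $A'=A+a$ and $y=(Ax+av)/A'$.

*B2.* Perform $J$ model steps with center $y$, starting from $(y,\bar\lambda)$. Evaluate at the result $(\tilde x,\lambda)$, which determines the whole quadratic $\mathcal L_c(\cdot,\lambda)$.

*B3.* Let $y+d$ minimize $\Phi(\cdot,\lambda)$ on $Q$, and let $l$ be the linearization of $\mathcal L_c(\cdot,\lambda)$ there. Write $\nabla l=-\rho d$, where $\rho\ge\eta$, with $\rho=\eta$ if $\|d\|<r$. Put $\tau=\eta/\rho$ and update

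$$\Psi\leftarrow\Psi+\tau a\,l,\qquad x\leftarrow\frac{(1-\tau)Ax+\tau A'\tilde x}{A+\tau a},\qquad A\leftarrow A+\tau a.$$

*B4.* If $A<A_*$, go to B1. Otherwise return $x$ and the average of the multipliers from B2, weighted by the numbers $\tau a$.

## 3. Global convergence of the algorithm

We begin with the random estimates. After one evaluation at the origin, an evaluation at $x$ gives all products $H_jx$. Let $0<\beta<1/2$, and let $\lambda$ be a multiplier at which $w$ is defined.

**Lemma 3.1.** *(a) With probability at least $1-\beta$, $O(\ln(2m/\beta))$ evaluations give $\hat w$ with $w(\lambda)\le\hat w\le3w(\lambda)$.*

*(b) At most $\lceil\log_2m\rceil$ successful estimates of this kind give $\bar\lambda$ in the simplex with $\bar\lambda\ge\mathbf 1/(2m)$ and $w(\bar\lambda)\le12N\mathbf 1$. Then (2.2) holds in Step 0.*

**Proof.** If $m\le n$, then $w$ is known and $\bar\lambda=\mathbf 1/m$ will do. Let $m>n$.

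Take independent $\xi_1,\dots,\xi_k\sim\mathcal N(0,H(\lambda)^{-1})$. By the Gaussian trace estimate [17], if $k\ge32\ln(2m/\beta)$, the mean of the $H_j[\xi_i]$ lies in $[w_j/2,3w_j/2]$ with probability at least $1-\beta/m$. Doubling the mean gives (a).

For (b) we follow [13]. Start from $\lambda^1=\mathbf 1/m$ and put $\lambda_j^{t+1}=\lambda_j^t\hat w_j/\langle\lambda^t,\hat w\rangle$ for $t\le k=\lceil\log_2m\rceil$, where $\hat w$ estimates $w(\lambda^t)$. Entries with $H_j\ne0$ stay positive, so $H(\lambda^t)\succ0$. Since $\lambda_j^{t+1}\ge\lambda_j^tw_j(\lambda^t)/(3n)$,

$$\prod_{t\le k}w_j(\lambda^t)\le m(3n)^k\le(6n)^k.$$

If $H_j\neq0$, then $w_j$ is log-convex, being a sum of functions $H(\lambda)^{-1}[v]$ with concave reciprocals. Hence $w_j\le6n$ at the mean of the $\lambda^t$. Average this mean with $\mathbf 1/m$ and use (2.1).

In both cases $H(\bar\lambda)\succeq\frac12H(\mathbf 1/m)$, so $f(0)-\varphi(\bar\lambda)\le\Delta_0$. The left side of (2.2) is therefore at least $\Delta_0$, and its right side is at most $24\Delta_0/1024$. ∎

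**Lemma 3.2.** *For $s\ge1$, with probability at least $1-\beta$, $O(s\ln(2mn/\beta))$ evaluations give symmetric matrices with $0\preceq H_j-\hat H_j\preceq s^{-1}w_j(\lambda)H(\lambda)$ for all $j$.*

**Proof.** Change variables so that $H(\lambda)=I$.

*Case $m>n$.* Let $\Omega$ be a standard Gaussian $n\times2k$ matrix, $k\ge4$. From $H_j\Omega$ compute

$$\hat H_j=H_j\Omega(\Omega^TH_j\Omega)^\dagger\Omega^TH_j=H_j^{1/2}\Pi_jH_j^{1/2},$$

where $\Pi_j$ projects onto the range of $H_j^{1/2}\Omega$. By [15, Corollary 10.9], with target rank and oversampling both equal to $k$,

$$\|(I-\Pi_j)H_j^{1/2}\|^2\le C\operatorname{tr}(H_j)/k$$

with probability at least $1-6e^{-k}$, where $C$ is absolute. (If $2k\ge n$, the left side is zero.) A choice $k=O(s+\ln(2m/\beta))$ proves the claim.

*Case $m\le n$.* Put $A_j=\lambda_jH_j$, so that $\sum A_j=I$. Assign the indices independently and uniformly to $\lceil9s\rceil$ groups, and evaluate the sum of the $A_j$ over each group. Repeat this $k$ times.

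Fix $j$, and let $B_i=A_j+R_i$ be the sum over its group in repetition $i$. Then $R_i\succeq0$ and

$$\mathbb E(I+sR_i)^{-1}\succeq I-s\,\mathbb ER_i\succeq\tfrac89I.$$

The matrix Chernoff inequality [16] states that independent matrices $0\preceq X_i\preceq I$ with $\sum\mathbb EX_i\succeq\alpha I$ satisfy $\sum X_i\succeq\frac34\alpha I$ with probability at least $1-ne^{-\alpha/32}$. Hence, for $k=\lceil36\ln(mn/\beta)\rceil$, with probability at least $1-\beta$ we have, for all $j$,

$$\frac1k\sum_i(I+R_i/t)^{-1}\succeq\tfrac23I\quad\text{for every }t\ge1/s.\tag{3.1}$$

Suppose that $\hat A$ is known and that $D=A_j-\hat A$ satisfies $0\preceq D\preceq tI$, with $t\ge1/s$. Initially $\hat A=0$ and $t=1$. Compute the harmonic mean $Y$ of the positive semidefinite matrices $B_i-\hat A=D+R_i$, defined by

$$Y[v]=\min\Big\{\frac1k\sum_i(D+R_i)[v_i]:\ \frac1k\sum_iv_i=v\Big\}.$$

Convexity gives $Y\succeq D$. For an upper bound, let $X_i=(I+R_i/t)^{-1}$, let $\bar X$ be their mean, and take $v_i=X_i\bar X^{-1}v$. By (3.1) and convexity,

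$$Y[v]\le t\bar X^{-1}[v]-\frac1k\sum_i(tI-D)[v_i]\le D[v]+\tfrac t2\|v\|^2 .$$

So $\hat A+Y-\frac t2I$ satisfies the hypothesis with $t/2$ in place of $t$. Repeat, without new evaluations, until $t<1/s$, and put $\hat H_j=\hat A/\lambda_j$. ∎

In Lemmas 3.3–3.5 we consider one normalized iteration, and assume that (2.2) holds and that all estimates succeed. Then $0\le f^*\le1$. Since $\langle\lambda,\sigma\rangle=1-\langle\lambda,F(\bar x)\rangle$ on the simplex, both $\bar\lambda$ and $\lambda^*$ satisfy $\langle\lambda,\sigma\rangle\le1$. The entropy term of $\mathcal L_c$ lies in $[0,\gamma]$. Consequently, for $0\le c\le24\sigma$,

$$S_c(x)\ge\max\{f^*,\tfrac12\|x\|^2\},\qquad S_c(\bar x)\le50.\tag{3.2}$$

Put $\mu_j=\mu\sigma_j/2$ and $h(u,\lambda)^2=\sum_j\mu_j(\sqrt{u_j}-\sqrt{\lambda_j})^2$. If $\lambda$ maximizes $\mathcal L_c(x,\cdot)$ on $\Lambda$, then

$$\mathcal L_c(x,u)\le\mathcal L_c(x,\lambda)-h(u,\lambda)^2\quad(u\in\Lambda).\tag{3.3}$$

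Indeed, $\lambda>0$ because $\Lambda$ contains a positive vector. Now use first-order optimality and $a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$. The same argument applies with any vector in place of $F(x)$. We also use

$$u_j\le2\lambda_j+2(\sqrt{u_j}-\sqrt{\lambda_j})^2\quad(u,\lambda\ge0).\tag{3.4}$$

Let $\operatorname{Gap}(x,\lambda)=\max_\Lambda\Phi(x,\cdot)-\min_Q\Phi(\cdot,\lambda)$.

**Lemma 3.3.** *A model step from $(x,\lambda)$ to $(x',\lambda')$ satisfies $\operatorname{Gap}(x',\lambda')\le\frac12\min\{1,\operatorname{Gap}(x,\lambda)\}$.*

**Proof.** Put $q_j(d)=\frac12H_j'[d]$, $E_j(z)=\frac12(H_j-H_j')[z-x]$ and $b=1/2048$. Then $(\Phi-\Phi')(z,u)=\langle u,E(z)\rangle$. For $z\in Q$, (2.3) and (2.4) give

$$|E_j(z)|\le b\mu_j,\qquad E_j(z)\ge-q_j(z-x),\qquad\langle\lambda,E(z)\rangle=0.\tag{3.5}$$

The first inequality yields $\operatorname{Gap}(x',\lambda')\le2b\mu\le\frac12$.

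Let $D(z,u)=\langle\lambda',q(z-x')\rangle+h(u,\lambda')^2$. By the saddle point property and (3.3),

$$\Phi'(z,\lambda')-\Phi'(x',u)\ge D(z,u).$$

The functions $\Phi$ and $\Phi'$ agree when $z=x$ or $u=\lambda$. Thus $D_0:=D(x,\lambda)\le\operatorname{Gap}(x,\lambda)$.

Fix $(z,u)$ and put $Z=D(z,u)+D_0$. Then $h(u,\lambda)^2\le2Z$. By (3.5), the positive and negative parts of $E(z)$ have the same $\lambda$-weighted sum. With (3.4), this gives

$$\sum_j\lambda_j|E_j(z)|\le2\sum_j\lambda_j\min\{b\mu_j,q_j(z-x)\}\le4\langle\lambda',q(z-x)\rangle+4b\,h(\lambda,\lambda')^2\le8Z.$$

Write $u_j-\lambda_j=2\sqrt{\lambda_j}\,t_j+t_j^2$, where $t_j=\sqrt{u_j}-\sqrt{\lambda_j}$. By the Cauchy–Schwarz inequality,

$$|\langle u,E(z)\rangle|=|\langle u-\lambda,E(z)\rangle|\le2\sqrt{2Z}\sqrt{8bZ}+2bZ\le Z/4 .$$

Apply this at $(x',u)$ and at $(z,\lambda')$. As $D(x',u)+D(z,\lambda')=D(z,u)$, we obtain

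$$\Phi(x',u)-\Phi(z,\lambda')\le-\tfrac34D(z,u)+\tfrac12D_0\le\tfrac12\operatorname{Gap}(x,\lambda).\qquad∎$$

**Lemma 3.4.** *For $0\le c\le24\sigma$, Procedure B stops within $K_*$ passes and returns $(x,\lambda)$ with*

$$S_c(x)\le\min_z\big\{\mathcal L_c(z,\lambda)+\tfrac\delta2\|z\|^2\big\}+\delta.\tag{3.6}$$

**Proof.** In B3 we have $l\le\mathcal L_c(\cdot,\lambda)\le S_c$. Lemma 3.3 gives $\operatorname{Gap}(\tilde x,\lambda)\le2^{-J}$, whence

$$l(y)=\mathcal L_c(y+d,\lambda)+\rho\|d\|^2\ge S_c(\tilde x)+\tfrac\rho2\|d\|^2-2^{-J}.$$

We claim that

$$\min\Psi\ge AS_c(x)+\Theta,\qquad\Theta=\sum A'\big(\tfrac\eta4\|d\|^2-2^{-J}\big),\tag{3.7}$$

where the sum is over completed passes. Initially this follows from (3.2). Since $\Psi$ has Hessian $I$, a pass adds $\tau a\,l(v)-A'\eta\|d\|^2/4$ to its minimum. Moreover,

$$\begin{aligned}AS_c(x)+\tau a\,l(v)&\ge(1-\tau)AS_c(x)+\tau A'l(y)\\&\ge(1-\tau)AS_c(x)+\tau A'S_c(\tilde x)+A'\big(\tfrac\eta2\|d\|^2-2^{-J}\big).\end{aligned}$$

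Convexity of $S_c$ completes the induction.

By (3.2), $\Psi(x)\le50+AS_c(x)$, so $\Theta\le50$. Since $A,\eta\ge1$, we have $A'\le2A<2A_*$ in each pass. Hence $\sum A'2^{-J}\le1$ during the first $K_*$ passes.

Among these passes, those with $\tau<1$ have $\|d\|=r$, so there are at most $204/(\eta r^2)=204r^{-2/3}$ of them. Each pass with $\tau=1$ increases $\sqrt A$ by at least $(8\eta)^{-1/2}$, so there are at most $\sqrt{8\eta A_*}+1$ of those. This proves termination.

For the returned pair, (3.7), $S_c\ge0$ and concavity in $\lambda$ give

$$(A-1)S_c(x)\le51+\tfrac12\|z\|^2+(A-1)\mathcal L_c(z,\lambda)\quad\text{for all }z.$$

Divide by $A-1\ge51/\delta$. ∎

**Lemma 3.5.** *Step 3 preserves (2.2).*

**Proof.** By (2.1) and (2.2), $0\le a^i\le24\sigma$, and hence $0\le c^i\le24\sigma$. Also $\langle\lambda^i,a^i\rangle\le8\nu N=\gamma/2$.

Put $G_i=\min S_{c^i}\in[f^*,50]$, and let $\hat\lambda$ maximize $\mathcal L_{c^i}(x^i,\cdot)$. Use (3.6) first at a minimizer of $S_{c^i}$ and then at $x^i$. With (3.2) and (3.3), we get

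$$S_{c^i}(x^i)\le G_i+51\delta,\qquad h(\lambda^i,\hat\lambda)^2\le52\delta.\tag{3.8}$$

For $u\in\Lambda$, applying (3.4) in both directions gives

$$\langle u,a^i-c^i\rangle\le2\langle\lambda^i,a^i\rangle-\tfrac12\langle\lambda^i,c^i\rangle+\tfrac{144}\mu h(u,\lambda^i)^2.$$

After division by $P$, the last term is at most $h(u,\hat\lambda)^2+52\delta$. Combining this with (3.3) and (3.8),

$$G_{i+1}\le S_{c^{i+1}}(x^i)\le G_i+103\delta+\tfrac1P\big(\gamma-\tfrac12\langle\lambda^i,c^i\rangle\big).$$

Sum over $i$, and use $G_1\le f^*+\gamma$ and the first part of (3.8) for $i=P+1$:

$$S_{c^{P+1}}(x^{P+1})+\frac1{2P}\sum_{i\le P}\langle\lambda^i,c^i\rangle\le f^*+3\gamma.\tag{3.9}$$

In particular, the mean of the $\langle\lambda^i,c^i\rangle$ is at most $6\gamma$. Since $\langle\bar\lambda,F(z)\rangle=\frac12\|z\|^2$, (3.6) implies

$$\varphi(\tilde\lambda^i)\ge\tfrac34\varphi(\lambda^i+\delta\bar\lambda)\ge\tfrac34\big(f^*-2\gamma-\langle\lambda^i,c^i\rangle\big).$$

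By concavity, $\varphi(\lambda^+)\ge f^*-\frac14-6\gamma$.

By (3.9) and linear programming duality, there are numbers $\zeta$ and $t\ge0$ with

$$F(x^{P+1})+c^{P+1}\le\zeta\mathbf 1+t\sigma,\qquad\zeta+2t\le f^*+3\gamma.$$

Multiplying the first inequality by $\lambda^*$ gives $f^*\le\zeta+t$, so $t\le3\gamma$. As $F(\bar x)=\mathbf 1-\sigma$, convexity yields

$$f_j(x^+)+c_j^{P+1}/(1+3\gamma)\le f^*+6\gamma .$$

Finally, $(1-1/P)^{P-1}\ge1/e$ and convexity of $w$ give $c^{P+1}\ge(2\nu/e)w(\lambda^+)$. Therefore

$$\varphi(\lambda^+)+\tfrac12-f_j(x^+)\ge\tfrac14-12\gamma+\tfrac\nu2w_j(\lambda^+)>\tfrac\nu2w_j(\lambda^+).\qquad∎$$

**Theorem 3.6.** *Assume H 2.1, let $\varepsilon,\beta\in(0,\frac12)$, and put $L=\ln\big(4mn\log_2(1/\varepsilon)/\beta\big)$. With probability at least $1-\beta$, Algorithm A stops after*

$$O\big(\min\{m,n\}^{1/4}L^3\log(1/\varepsilon)\big)$$

*evaluations with $f(\bar x)-f^*\le f(\bar x)-\varphi(\bar\lambda)\le\varepsilon\Delta_0$. The implied constant is absolute.*

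**Proof.** There are $\lceil\log_2(2/\varepsilon)\rceil$ iterations and $O(\log(2m)\log(1/\varepsilon))$ random estimates. Divide the failure probability equally among the estimates. If all succeed, (2.2) holds throughout and gives the accuracy.

In each iteration the sketch costs $O(sL)$ evaluations and the weights cost $O(PL)$. Since $\kappa=2048N^{3/4}$, we have $K_*=O(N^{1/4}L^{5/6})$, while $P$ and $J$ are $O(L)$. The calls of Procedure B therefore cost $O(PK_*J)=O(N^{1/4}L^3)$. ∎

## 4. The rate of convergence: lower bounds

The methods in this section may use any $\lambda\in R^m$ and unlimited computation. The auxiliary symbols of Sections 2 and 3 are no longer in force. The first result is a resisting-oracle argument in the sense of [18], with a chain of the kind used in [5].

**Theorem 4.1.** *Let $K\ge1$, $n\ge2K$ and $m\ge17K^4$. For every deterministic method using fewer than $K$ evaluations, there is a problem (1.1) with all $H_j\succeq I$ on which its output is not an $n^{-5}$-solution.*

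**Proof.** Let $(x^t,\lambda^t)$, $t<K$, be the queries, and let $x^K$ be the output. Put $M=17K^3$ and $\theta=K^{-1/2}$.

At time $t\le K$, choose a unit vector $v_t$ orthogonal to $x^1,\dots,x^t,v_1,\dots,v_{t-1}$. Choose also a vertex $a_t$ of

$$\{a\in[0,M]^m:\ a-\mathbf 1\perp\mathbf 1,\lambda^1,\dots,\lambda^{t-1}\}.$$

At most $K$ entries of $a_t$ lie in $(0,M)$, and the entries sum to $m\ge MK$. So some entry equals $M$. Define $l_1(x)=\frac12(\theta-v_1^Tx)$, $l_t(x)=\frac12(v_{t-1}-v_t)^Tx$ for $t>1$, and

$$f_j(x)=\|x\|^2+\frac12\sum_{t=1}^K(a_{tj}-1)\,l_t(x)^2 .$$

Then $H_j\succeq I$ and $H(\mathbf 1/m)=2I$. Terms with index larger than $t$ contribute nothing to the answer at time $t$, so the construction is consistent.

We have $f^*\le f(\theta\sum v_t)=1$. On the other hand, $\sum_tl_t(x^K)=\theta/2$, so

$$f(x^K)\ge\tfrac12(M-K)\max_tl_t(x^K)^2\ge2 .$$

Finally, $\Delta_0\le M\theta^2/8+M^2\theta^2/32<n^5$. ∎

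For randomized methods, we hide one chain among many others. Let $n$ be large, and put

$$h=\lceil14\log_2n\rceil,\quad T=\lfloor c_0n^{1/4}h^{-3/2}\rfloor,\quad k=C_0T,\quad K=Th+1,$$

$$\ell=8hK,\quad\theta=\ell^{-1/2},\quad M=256\ell^3 .$$

Here $C_0\ge62$ is a sufficiently large absolute integer, and the constant $c_0>0$ is so small that $121Mk\le n$. Fix orthonormal $e_0,e_1\in R^k$.

There are $K$ layers, each containing $2^h$ *blocks* indexed by $\{0,1\}^h$. A block has orthogonal $k\times k$ matrices $O_t$ and $k\times n$ matrices $U_t,V_t$, for $1\le t\le4h$. The matrices $U_t,V_t$ are called *ports* and have independent $\mathcal N(0,1/n)$ entries. The following affine maps of $x$ are called *links*.

* In each block: the *hidden links* $V_tx-O_tU_tx$, and the links $U_{t+1}x-V_tx$ for $t<4h$.
* From the block $(a,\omega)$ to the block $(\omega,b)$ of the next layer, where $a,b$ are bits: $e_b^TV_{4h}x-e_a^TU_1'x$. The prime refers to the second block.
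* For the block $0$ of the first layer: $\theta-e_0^TU_1x$.

There are at most $n^{15}$ links $l_j$. Put

$$f_j(x)=\tfrac12(4I+W_j)[x]+M\|l_j(x)\|^2,\tag{4.1}$$

where the $W_j$ are independent symmetric matrices with density proportional to $\exp(-n\|W\|_F^2/4)$.

Let $b_1,\dots,b_K$ be independent uniform bits, and put $b_i=0$ for $i\le0$. Let $B_i$ be the block $(b_{i-h},\dots,b_{i-1})$ of layer $i$. Under the law $\mathbb P_s$, the matrices $O_t$ of each $B_i$ with $i\le s$ have density proportional to

$$\exp\big(n^3\,e_{b_i}^TO_{4h}\cdots O_1e_{b_{i-h-1}}\big)\tag{4.2}$$

with respect to Haar measure. All other $O_t$ are Haar distributed. Given the bits, different blocks are independent. The ports and the $W_j$ are independent of everything else. The hard problem is drawn from $\mathbb P_K$.

We use two standard facts [20]. First, $\|W_j\|\le3$ with probability at least $1-2e^{-n/4}$. Second, the singular values of a standard Gaussian $p\times q$ matrix, $p\ge q$, lie within $\sqrt q+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$. In particular, all ports have norm at most $2$, except with exponentially small probability.

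**Lemma 4.2.** *With $\mathbb P_K$-probability $1-o(1)$, all $H_j\succeq I$, and every $n^{-5}$-solution $x$ satisfies $\|V_1x\|>2\sqrt{k/n}\,\|x\|$ for the port $V_1$ of $B_K$.*

**Proof.** Assume that all $\|W_j\|\le3$ and that all ports have norm at most $2$. Assign unit vectors to the $\ell$ ports of $B_1,\dots,B_K$ as follows. In $B_i$, put

$$z(U_1)=e_{b_{i-h-1}},\qquad z(V_t)=O_tz(U_t),\qquad z(U_{t+1})=z(V_t).$$

Assign $z=0$ to all other ports.

A spherical cap of radius $1/(2n)$ has measure at least $(5n)^{-k}$. By (4.2), therefore, $\|z(V_{4h})-e_{b_i}\|\le1/n$ except with probability $(5n)^ke^{-3n/8}$.

Let $x^\circ=\theta\sum_GG^Tz(G)$, the sum being over all ports. Then $x^\circ\sim\mathcal N(0,I/n)$. For a fixed port $G$, separate its own term from the rest of the sum, which is independent of $G$. The singular value bound then gives

$$\|x^\circ\|\le2,\qquad\|Gx^\circ-\theta z(G)\|\le5\sqrt{k/n},$$

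except with probability $e^{-\Omega(k)}$. By a union bound, with probability $1-o(1)$ every link has norm at most $11\sqrt{k/n}$ at $x^\circ$. Thus $f^*\le14+121Mk/n\le15$.

Also $\Delta_0\le n^2$, so an $n^{-5}$-solution has $f(x)\le16$. Hence $\|x\|\le6$, and every link has norm at most $4/\sqrt M$ at $x$. Follow the numbers $z(G)^TGx$ along the ports of $B_1,\dots,B_K$. At the port $V_1$ of $B_K$ we obtain

$$\|V_1x\|\ge\theta-\frac{4\ell}{\sqrt M}-\frac{12K}n\ge\frac\theta2>12\sqrt{k/n}.\qquad∎$$

Fix a deterministic method with $T-1$ evaluations, and regard its output as a $T$th query point. We give it all ports in advance. To a query $(x,\lambda)$ we return $H(\lambda)$, all $W_jx$, and the *orthogonal data* $O_tU_tx$ and $O_t^TV_tx$ of all hidden links. These answers determine an ordinary evaluation. They are linear in $x$ and in $\lambda$, so we may assume that the points $x^\tau$ are orthonormal, and likewise the multipliers $\lambda^\tau$. Put $X_\tau=(x^1,\dots,x^\tau)$.

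Call a block *regular for $X$* if, for every $t<4h$, the matrix

$$Z_t=\sqrt{n/k}\,\big(O_tU_tX,\ V_tX,\ U_{t+1}X,\ O_{t+1}^TV_{t+1}X\big)$$

satisfies $\|Z_t^TZ_t-I\|\le1/7$. Call it *quiet at time $\tau$* if it is regular for $X_\tau$ and

$$\sum_{p\le\tau}\sum_j(\lambda_j^p)^2\le n^{-12},$$

where $j$ ranges over its hidden links. A block quiet at time $T$ is quiet at all earlier times.

**Lemma 4.3.** *If $i>s+h$, then $B_i$ is quiet at time $T$ with $\mathbb P_s$-probability at least $1-3/n$.*

**Proof.** Condition on all $O_t$, and fix $X$ with $T$ orthonormal columns. Each $Z_t$ has independent $\mathcal N(0,1/k)$ entries. For $C_0$ large, a block violates the stronger bound $1/14$ with probability at most $1/(2n)$, independently of other blocks. By Hoeffding's inequality, more than $2^h/n$ blocks of layer $i$ do so with probability at most $\exp(-n^{12}/2)$.

Take a union bound over an $n^{-2}$-net of such matrices $X$, of size at most $n^{3nT}$. When the ports have norm at most $2$, passing to the net changes $Z_t$ by $o(1)$. So, with probability at least $1-1/n$, for *every* $X$ at most $2^h/n$ blocks of the layer are not regular.

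At most $Tn^{12}\le2^h/n$ blocks violate the condition on the multipliers. Under $\mathbb P_s$, the block $B_i$ is uniform in its layer and independent of the problem. The claim follows. ∎

**Lemma 4.4.** *Suppose that a block is regular for a matrix $X$ with at most $T$ columns. Let its $O_t$ be independent Haar matrices conditioned on their orthogonal data for $X$. Then the normalized density (4.2) has expectation at least $\exp(-4n^32^{-h})$.*

**Proof.** The data prescribe $O_t$ on $\mathcal X_t=\operatorname{span}(U_tX,O_t^TV_tX)$, whose image is $\mathcal Y_t=\operatorname{span}(O_tU_tX,V_tX)$. These spaces have dimension at most $2T$. Writing $\Pi$ for orthogonal projections, regularity gives $\|\Pi_{\mathcal X_{t+1}}\Pi_{\mathcal Y_t}\|\le1/6$.

For a unit vector $z$, the image $O_tz$ is distributed as

$$O_t\Pi_{\mathcal X_t}z+\|z-\Pi_{\mathcal X_t}z\|\,\omega,\tag{4.3}$$

with $\omega$ uniform on the unit sphere of $\mathcal Y_t^\perp$. Couple two trajectories by using the same $\omega$ at each step. The map (4.3) is nonexpansive, and its values lie in $\mathcal Y_t+R\omega$. On this space $\Pi_{\mathcal X_{t+1}}$ has norm at most $\chi$, where

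$$\chi^2=\tfrac1{36}+\|\Pi_{\mathcal X_{t+1}}\omega\|^2,\qquad\mathbb E\chi^2\le\frac1{36}+\frac{2T}{k-2T}\le\frac1{16}.$$

The function $\xi\mapsto\sqrt{1-\|\xi\|^2}$ is $3^{-1/2}$-Lipschitz for $\|\xi\|\le\frac12$. Hence, if $\chi\le\frac12$, steps $t$ and $t+1$ together multiply the distance between the trajectories by at most $2\chi$. For $\chi>\frac12$ the same follows from nonexpansiveness. So the expected distance is at least halved every two steps. Each step also preserves the uniform distribution on the sphere.

It follows that $z=O_{2h}\cdots O_1e_{b_{i-h-1}}$ can be coupled with a uniform unit vector $u$ so that $\mathbb E\|z-u\|\le2^{1-h}$. Independently, couple $z'=O_{2h+1}^T\cdots O_{4h}^Te_{b_i}$ with a uniform $u'$ in the same way.

The normalizing constant of (4.2) is $C=\mathbb E\exp(n^3u^Tu')$. Let $\mathbb Q$ be the law with density $\exp(n^3u^Tu')/C$. By rotational invariance, each of the pairs $(z,u)$ and $(z',u')$ keeps its marginal law under $\mathbb Q$. Jensen's inequality gives

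$$C^{-1}\mathbb E\exp(n^3z^Tz')=\mathbb E_{\mathbb Q}\exp\big(n^3(z^Tz'-u^Tu')\big)\ge\exp(-4n^32^{-h}).\qquad∎$$

Let $\mathcal E_\tau$ be the event that every $B_i$ with $i>\tau h$ is quiet at time $\tau$. The event $\mathcal E_0$ is certain.

**Lemma 4.5.** *For $\tau<T$ and $\tau h\le s\le K$,*

$$\mathbb P_s(\mathcal E_{\tau+1})\ge\mathbb P_{\tau h}(\mathcal E_\tau\cap\mathcal E_{\tau+1})-3/n.$$

**Proof.** Let $O$ denote the orthogonal matrices of the blocks $B_i$ with $\tau h<i\le s$. The density $\rho(O)=d\mathbb P_s/d\mathbb P_{\tau h}$ is the product of their normalized densities (4.2).

Let the record $\mathcal R$ consist of

* the bits, the ports and all orthogonal matrices outside $O$;
* the first $\tau$ answers;
* the orthogonal data for $x^{\tau+1}$ in the layers beyond $(\tau+1)h$.

It determines $\mathcal E_\tau$ and $\mathcal E_{\tau+1}$.

Put $\Pi=I-X_\tau X_\tau^T$, and write $H_j=W_j+D_j(O)$. Under $\mathbb P_{\tau h}$, the law of $O$ given $\mathcal R$ is the product of the Haar measures conditioned on the recorded orthogonal data, reweighted by $\exp(-nR(O)^2/4)$, where

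$$R(O)^2=\sum_{p\le\tau}\Big\|\Pi\Big(H(\lambda^p)-\sum_j\lambda_j^pD_j(O)\Big)\Pi\Big\|_F^2$$

and the $H(\lambda^p)$ are the recorded answers. This follows from Bayes' rule, applied query by query. Indeed, the only observed components of the Gaussian matrices besides the $W_jX_\tau$ are the $\Pi(\sum_j\lambda_j^pW_j)\Pi$. These components are orthogonal to the former ones and to each other.

At time $p$, the restriction of $\sum_j\lambda_j^pW_j$ to the orthogonal complement of $X_p$ is a fresh Gaussian matrix. Hence $\mathbb ER(O)^2\le T(n+1)$ at the true $O$. So, with probability at least $1-1/n$, the record is such that $\min_OR(O)\le n^2$ and all ports have norm at most $2$.

Take such a record in $\mathcal E_\tau\cap\mathcal E_{\tau+1}$. At most $\ell\le n$ of the matrices $D_j$ depend on $O$. Each of them varies by at most $32M\sqrt k\le n$ in Frobenius norm, and has $\sum_{p\le\tau}(\lambda_j^p)^2\le n^{-12}$. Thus $R$ varies by at most $n^{-4}$, and the weight varies by a factor of at most $e^{1/n}$.

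Each block concerned is regular for the points at which its data were recorded. By Lemma 4.4,

$$\mathbb E_{\tau h}[\rho\mid\mathcal R]\ge\exp\big(-1/n-4Kn^32^{-h}\big)\ge1-2/n.$$

Integration over these records proves the claim. ∎

**Theorem 4.6.** *There is an absolute constant $c>0$ with the following property. Let $n$ be sufficiently large and $m\ge n^{15}$. For every randomized method using at most $c\,n^{1/4}(\ln n)^{-3/2}$ evaluations, there is a problem (1.1) with all $H_j\succeq I$ on which it returns an $n^{-5}$-solution with probability at most $1/10$.*

**Proof.** Repeat one of the functions (4.1) to obtain exactly $m$ functions. This gives the method no further information and preserves $\Delta_0\le n^2$.

Fix the random choices of the method. By Lemmas 4.3 and 4.5,

$$\mathbb P_s(\mathcal E_{\tau+1})\ge\mathbb P_{\tau h}(\mathcal E_\tau)-3(K+1)/n\qquad(\tau h\le s\le K).$$

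Induction gives $\mathbb P_K(\mathcal E_T)\ge1-3T(K+1)/n=1-o(1)$.

On $\mathcal E_T$, the block $B_K$ is regular for $X_T$, and the output $x$ lies in the span of $X_T$. Hence $\|V_1x\|\le2\sqrt{k/n}\,\|x\|$ in this block. By Lemma 4.2, the method succeeds with $\mathbb P_K$-probability $o(1)$, uniformly in its random choices, while all $H_j\succeq I$ with probability $1-o(1)$. Averaging over the random choices gives the required problem. ∎
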